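# The Cost of Universality without Collective Measurements: Second-Order Limits for Quantum Polynomial Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum U-statistic estimates a polynomial functional of an unknown state with a variance that exceeds the quantum Cramér–Rao limit by only $O(n^{-2})$, but it acts on all $n$ copies at once. We determine how large the excess must be when only $t$ copies can be measured jointly. For $t=1$, the optimal excess mean squared error, averaged over a smooth prior on full-rank states, is $(\Gamma+o(1))n^{-4/3}$, and we identify $\Gamma$ for every polynomial functional in every dimension. The converse covers all separable measurements and all estimators, biased or not. It is attained by an exactly unbiased protocol with three rounds. For larger blocks we find two different laws. For the Hilbert–Schmidt and $\chi^2$ distances to a reference state that is not maximally mixed, the optimal excess has order $\min\{n^{-4/3},1/(nt)\}$, so blocks of up to $n^{1/3}$ copies gain at most a constant factor. For purity and the other unitarily invariant functionals, it has order $(t\min\{t,\log(n/t)\})^{-2/3}n^{-4/3}$.

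## I. Introduction

Many tasks in quantum statistics require one number $f(\rho)$ from $n$ copies of a state $\rho$. When $f$ is a polynomial, the canonical estimator is the quantum U-statistic $U_n$ of Guţă and Butucea [2]. Dasgupta, Warsi and Chatterjee [1] show that it is the only permutation-invariant unbiased observable, and that

$$\mathrm{Var}_{\rho^{\otimes n}}(U_n)=\frac{V(\rho)}{n}+O(n^{-2}),\qquad V(\rho)=\mathrm{Var}_\rho(\nabla f(\rho)). \tag{1}$$

The first term is the quantum Cramér–Rao limit. They call the remainder the *cost of universality*: it is paid because the measurement cannot be tuned to the unknown state.

In general, $U_n$ requires a joint measurement of all the copies. Yet adaptive measurements of single copies already reach the first term of (1) [3]–[6]. Any statistical advantage of $U_n$ therefore lies in the remainder, which leads to our question.

*What is the least possible cost of universality when at most $t$ copies can be measured jointly?*

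### A. A Sharp $n^{-4/3}$ Law for Single Copies

For $t=1$ the answer is $\Gamma_f(\rho)n^{-4/3}$, where $\Gamma_f$ is given by an optimization over one single-copy measurement (Theorem 1). It is positive almost everywhere if $f$ is nonconstant and its gradients generate an algebra with trivial centre. In the language of deficiency [11], single-copy strategies then need order $n^{2/3}$ additional copies to match $U_n$.

We evaluate $\Gamma_f$ in closed form for all unitarily invariant functionals. For the purity of a qubit with Bloch radius $r$, the optimal risk, in the averaged sense defined below, is

$$\frac Vn+\frac{3V^{2/3}}{n^{4/3}}+o(n^{-4/3}),\qquad V=r^2(1-r^2).$$

### B. Two Laws for Larger Blocks

Theorem 2 gives the optimal order uniformly in $t$. If $f$ is curved along the direction $i[\nabla f(\rho),\rho]$, the order stays $n^{-4/3}$ until $t$ passes $n^{1/3}$. Beyond that point it is optimal, up to constants, to average the U-statistics of the blocks. If $f$ is unitarily invariant, this direction vanishes and there is no such threshold. The protocol that attains the optimal order then draws its information from rare outcomes.

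### C. Relation to Earlier Work

The closest work is that of Bagan, Ballester, Muñoz-Tapia and Romero-Isart [6]. They estimate the Bloch radius of a qubit in two steps and show that quantum memory gives no advantage at first order. The exponent $4/3$ is implicit in their upper bound (Remark 1). We know of no earlier converse at this order, even for a qubit. Recent work on single-copy and few-copy estimation [7]–[10] studies sample complexity up to constant or logarithmic factors, with emphasis on the dimension. Such bounds cannot resolve a term of relative size $n^{-1/3}$.

Section II rewrites the excess risk as a measurement error. Section III treats single copies, and Section IV treats blocks. Two longer arguments are in the appendices.

## II. Excess Risk as a Measurement Error

### A. Setting

Let $\mathcal D^\circ$ be the full-rank states on $\mathcal H=\mathbb C^d$, let $\mathcal T$ be the traceless Hermitian matrices, and let $\|\cdot\|$ be the Hilbert–Schmidt norm. Let $f$ be a real polynomial of degree $k$ on the unit-trace Hermitian matrices. We normalize its gradient as the Hermitian matrix $K_\rho$ satisfying

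$$\mathrm{Tr}[K_\rho\sigma]=f(\rho)+f'(\rho)[\sigma-\rho]\qquad\text{whenever }\mathrm{Tr}\,\sigma=1.$$

Thus $V(\rho)=\mathrm{Var}_\rho(K_\rho)$. With $\circ$ the Jordan product, $v_\rho=\rho\circ(K_\rho-f(\rho))$ lies in $\mathcal T$ and satisfies $f'(\rho)[v_\rho]=V(\rho)$. The Hessian of $f$ is $H_\rho$. We identify bilinear forms on $\mathcal T$ with operators and denote their trace by $\mathrm{tr}$. For a matrix $A$, put $A^{[t]}=\sum_{j=1}^tA^{(j)}$ on $\mathcal H^{\otimes t}$.

We use two facts from [1], [2]. For $n>k$, $U_n$ is the unique permutation-invariant observable with mean $f(\rho)$ in every state $\rho^{\otimes n}$. Moreover, (1) holds uniformly in $\rho$.

Throughout, $\pi=\phi^2$ is a fixed probability density with $\phi\in C_c^1(\mathcal D^\circ)$.

**Definition 1.** An *estimator* is a POVM $\{M_x\}$ on $\mathcal H^{\otimes n}$ with real outputs $\hat f(x)$ of finite second moment. Its *excess risk* is

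$$\Delta(\rho)=\mathbb E_\rho(\hat f-f(\rho))^2-V(\rho)/n.$$

For $n=Nt$, the estimator is *$t$-separable* if every $M_x$ is a product $E_1\otimes\cdots\otimes E_N$ of nonzero positive operators $E_i=E_i(x)$ on $\mathcal H^{\otimes t}$. We let $\mathcal R_{n,t}$ be the infimum of $\int\pi\Delta$ over $t$-separable estimators.

This class contains all adaptive and randomized protocols on the $N$ blocks. For continuous outcomes, sums over $x$ are to be read as integrals against a dominating measure. Some averaging over $\rho$ is necessary, since a constant estimator has zero risk at one state. As $\pi$ can be supported in any open set, our lower bounds also apply to the worst case over that set.

Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on $d$, $f$ and $\pi$.

### B. Reduction to the Gradient Observable

Consider the mean squared error, in the sense of Ozawa [13], with which the estimator measures the sample mean of the gradient:

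$$\mathcal E(\rho)=\sum_x\Big\|M_x^{1/2}\big(\hat f(x)-\tfrac1nK_\rho^{[n]}\big)(\rho^{\otimes n})^{1/2}\Big\|^2 .$$

The next lemma is the van Trees argument [12] with its remainder retained.

**Lemma 1 (Risk–Error Equivalence).** *For unbiased estimators, $\Delta=\mathcal E$. For every estimator,*

$$\Big|\int\pi\Delta-\int\pi\mathcal E\Big|\le\frac Cn\Big(\int\pi\mathcal E\Big)^{1/2}.$$

*Proof.* The bias $\beta(\rho)=\mathbb E_\rho\hat f-f(\rho)$ is a polynomial. The derivative of $\rho^{\otimes n}$ along $v_\rho$ is $\rho^{\otimes n}\circ(K_\rho^{[n]}-nf(\rho))$. Expanding the square therefore gives

$$\mathcal E=\mathbb E_\rho(\hat f-f)^2+\frac Vn-\frac2n\big(V+\beta'[v]\big)=\Delta-\frac2n\beta'[v].$$

Also, $\beta=\sum_x\mathrm{Tr}[M_x(\hat f(x)-\frac1nK_\rho^{[n]})\rho^{\otimes n}]$, so $\beta^2\le\mathcal E$ by Cauchy–Schwarz. Integration by parts gives $\int\pi\beta'[v]=-\int\phi\beta\,(2\phi'[v]+\phi\,\mathrm{div}\,v)$. A second application of Cauchy–Schwarz finishes the proof. ∎

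### C. Decomposition for Separable Measurements

Fix a base point $\rho$, and put $K=K_\rho$ and $q(\sigma)=f(\sigma)-\mathrm{Tr}[K\sigma]$. For $\sigma\in\mathcal D^\circ$, $\omega=\sigma^{\otimes t}$ and a nonzero $E\ge0$, define

$$\ell_\sigma(E)=\min_{z\in\mathbb R}\frac{\|E^{1/2}(K^{[t]}-z)\omega^{1/2}\|^2}{\mathrm{Tr}[E\omega]},\qquad w_\sigma(E)=\frac{\mathrm{Re}\,\mathrm{Tr}[EK^{[t]}\omega]}{\mathrm{Tr}[E\omega]}.$$

The minimum is attained at the weak value $z=w_\sigma(E)$, as in Hall [14]. For Hermitian $X$, Cauchy–Schwarz gives

$$\big|\mathrm{Tr}[E(K^{[t]}-w_\sigma(E))X]\big|^2\le\ell_\sigma(E)\,\mathrm{Tr}[E\omega]\,\mathrm{Tr}[EX\omega^{-1}X]. \tag{2}$$

For a $t$-separable POVM, $\sum_xM_x=\mathbb I$ implies that, for any matrices $X_i$,

$$\mathbb E_\sigma\prod_{i=1}^N\frac{\mathrm{Tr}[E_iX_i]}{\mathrm{Tr}[E_i\omega]}=\prod_{i=1}^N\mathrm{Tr}X_i. \tag{3}$$

In particular, such ratios with traceless $X_i$ are centred and pairwise uncorrelated.

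**Lemma 2 (Separable Decomposition).** *For a $t$-separable estimator, let*

$$\mathcal F(\sigma)=\mathbb E_\sigma\Big[\Big(\hat f-q(\sigma)-\frac1n\sum_iw_\sigma(E_i)\Big)^2+\frac1{n^2}\sum_i\ell_\sigma(E_i)\Big].$$

*Then $|\mathcal E(\sigma)^{1/2}-\mathcal F(\sigma)^{1/2}|\le C\|\sigma-\rho\|/\sqrt n$.*

*Proof.* Replace $K_\sigma$ by $K+q(\sigma)$ in the definition of $\mathcal E(\sigma)$. Their difference has mean zero in $\sigma$ and norm $O(\|\sigma-\rho\|)$. By the triangle inequality, $\mathcal E(\sigma)^{1/2}$ changes by at most $C\|\sigma-\rho\|/\sqrt n$.

It remains to identify the new expression with $\mathcal F(\sigma)$. Let $u_i=E_i^{1/2}\omega^{1/2}/\mathrm{Tr}[E_i\omega]^{1/2}$, a unit vector, and write

$$E_i^{1/2}K^{[t]}\omega^{1/2}/\mathrm{Tr}[E_i\omega]^{1/2}=w_\sigma(E_i)u_i+e_i .$$

Then $\|e_i\|^2=\ell_\sigma(E_i)$, and $\langle u_i,e_i\rangle=\frac12\mathrm{Tr}\big[E_i[K^{[t]},\omega]\big]/\mathrm{Tr}[E_i\omega]$ is purely imaginary. Expanding the squared norm in the tensor product gives the two terms of $\mathcal F$, together with $n^{-2}\sum_{i\ne j}\langle e_i,u_i\rangle\langle u_j,e_j\rangle$. This last sum has mean zero by (3), since commutators are traceless. ∎

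The second term of $\mathcal F$ is small only if the measurement stays close to a measurement of $K$. The first is small only if the outcome determines the quadratic remainder $q(\sigma)$. Both of our converses quantify the conflict between these requirements.

## III. The Sharp Cost of Single-Copy Measurements

### A. The Second-Order Constant

In this section $t=1$. For a finite family $\mathsf F$ of nonzero positive matrices, define

$$L_{\mathsf F}=\sum_{E\in\mathsf F}\mathrm{Tr}[E\rho]\,\ell_\rho(E),\qquad I_{\mathsf F}[X,X]=\sum_{E\in\mathsf F}\frac{\mathrm{Tr}[EX]^2}{\mathrm{Tr}[E\rho]}\quad(X\in\mathcal T).$$

Both are additive under unions and homogeneous under scaling. For a POVM $\mathsf M$, $I_{\mathsf M}$ is the classical Fisher information. Since $w_\rho(E)-f(\rho)=\mathrm{Tr}[Ev_\rho]/\mathrm{Tr}[E\rho]$, we have

$$L_{\mathsf M}=V(\rho)-I_{\mathsf M}[v_\rho,v_\rho]. \tag{4}$$

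Thus $L_{\mathsf M}$ is the information that $\mathsf M$ loses in the direction $v_\rho$. For an informationally complete POVM $\mathsf M$ and $\alpha>0$, put

$$\Phi_{\mathsf M,\alpha}(\rho)=\alpha L_{\mathsf M}+\frac{\mathrm{tr}[(H_\rho I_{\mathsf M}^{-1})^2]}{2\alpha^2},$$

$$\Gamma_f(\rho)=\inf_{\mathsf M,\alpha}\Phi_{\mathsf M,\alpha}(\rho)=\frac32\inf_{\mathsf M}\Big(L_{\mathsf M}^2\,\mathrm{tr}[(H_\rho I_{\mathsf M}^{-1})^2]\Big)^{1/3}.$$

**Theorem 1 (Sharp Single-Copy Cost).** *For every real polynomial $f$,*

$$\lim_{n\to\infty}n^{4/3}\,\mathcal R_{n,1}=\int\pi(\rho)\,\Gamma_f(\rho)\,d\rho .$$

*The limit is attained by estimators that are unbiased at every state and use three rounds of single-copy measurements.*

We first give another formula for $\Gamma_f$. Let $\mathcal Y=\{i[K,B]:B=B^\dagger\}$. These are the matrices whose diagonal blocks, with respect to the eigenspaces of $K$, vanish. Write $H_{\mathcal Y}$ and $J_{\mathsf F}$ for the restrictions of the forms $H_\rho$ and $I_{\mathsf F}$ to $\mathcal Y$.

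Every $Y\in\mathcal Y$ equals $i[K-w_\sigma(E),B]$ for some $B$ with $\|B\|\le C_\rho\|Y\|$. Hence (2) gives, for $\sigma$ near $\rho$,

$$\frac{|\mathrm{Tr}[EY]|}{\mathrm{Tr}[E\sigma]}\le C_\rho\|Y\|\,\ell_\sigma(E)^{1/2}. \tag{5}$$

We also use that $\mathrm{tr}[(H\Sigma)^2]$ is increasing in $\Sigma\ge0$ for any symmetric $H$. Indeed, $\Sigma\le\Sigma'$ implies $\mathrm{tr}[H\Sigma H\Sigma]\le\mathrm{tr}[H\Sigma H\Sigma']\le\mathrm{tr}[H\Sigma'H\Sigma']$.

**Lemma 3 (Removing the POVM Constraint).**

$$\Gamma_f(\rho)=\inf\Big\{L_{\mathsf F}+\tfrac12\mathrm{tr}[(H_{\mathcal Y}J_{\mathsf F}^{-1})^2]:\ J_{\mathsf F}>0\Big\}.$$

*Proof.* The formula $\langle X,I^{-1}X\rangle=\max_{X'}(2\langle X,X'\rangle-I[X',X'])$ gives $I_{\mathsf M}^{-1}\ge J_{\mathsf M}^{-1}\oplus0$. Taking $\mathsf F=\alpha\mathsf M$ proves "$\ge$".

Conversely, fix $\mathsf F$. Choose a POVM $\mathsf G$ whose elements span the commutant of $K$ and are each supported in one eigenspace of $K$. For small $\eta>0$, let $S=(\mathbb I-\eta\sum_{E\in\mathsf F}E)^{1/2}$, and consider the POVM $\mathsf M_\eta=\eta\mathsf F\cup S\mathsf GS$.

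If $G\in\mathsf G$ belongs to the eigenvalue $\lambda$, then $G^{1/2}S(K-\lambda)=O(\eta)$. Hence $L_{\mathsf M_\eta}=\eta L_{\mathsf F}+O(\eta^2)$. For $Y\in\mathcal Y$ we have $\mathrm{Tr}[SGSY]=O(\eta)$. Therefore, for $D$ in the orthogonal complement $\mathcal Y^\perp\subset\mathcal T$,

$$\eta^{-1}I_{\mathsf M_\eta}[Y+\sqrt\eta D,\,Y+\sqrt\eta D]\longrightarrow J_{\mathsf F}[Y,Y]+I_{\mathsf G}[D,D].$$

The limit is positive definite. It follows that $\mathsf M_\eta$ is informationally complete for small $\eta$, and that $\eta I_{\mathsf M_\eta}^{-1}\to J_{\mathsf F}^{-1}\oplus0$. Take $\alpha=1/\eta$ and let $\eta\to0$. ∎

### B. Converse

**Proposition 1.** *Every sequence of $1$-separable estimators satisfies $\liminf n^{4/3}\int\pi\mathcal E\ge\int\pi\Gamma_f$.*

*Proof.* Put $\delta=n^{-1/3}$ and fix $\varepsilon>0$. Let $\mathsf F_0$ be a multiple of an informationally complete POVM with $I_{\mathsf F_0}\ge\mathbb I$ at all states. By (4), $L_{\mathsf F_0}\le C_0$ for a constant $C_0$.

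*1) Localization.* Let $\gamma$ be the centred Gaussian measure on $\mathcal T$ with covariance $\varepsilon^{-1}\mathbb I$. By translation invariance,

$$\int\pi\mathcal E\ge\int d\rho\int_{\|X\|\le2\log n}(\pi\mathcal E)(\rho+\delta X)\,\gamma(dX).$$

Fix $\rho$ with $\pi(\rho)>0$ and $\Gamma_f(\rho)>0$, and fix $D\in\mathcal Y^\perp$. Put $\sigma_Y=\rho+\delta(D+Y)$. Let $\gamma_n$ be the $\mathcal Y$-marginal of $\gamma$, conditioned on $\|Y\|\le\log n$. By Fatou's lemma in $\rho$ and then in $D$, it suffices to prove

$$\liminf_{n\to\infty}\delta^{-4}\int\mathcal E(\sigma_Y)\,\gamma_n(dY)\ge\Gamma_f(\rho)-C_0\varepsilon, \tag{6}$$

and then let $\varepsilon\to0$. We may assume that the left side is finite and pass to a subsequence attaining it. In the rest of this proof, constants may also depend on that limit and on $\rho,D,\varepsilon$.

*2) Rescaling.* Draw $Y\sim\gamma_n$, and let $x$ be the outcome of measuring $\sigma_Y^{\otimes n}$. Write $\mathbf E$ for the joint expectation. Define $y_i\in\mathcal Y$ by $\langle y_i,Y\rangle=\mathrm{Tr}[E_iY]/\mathrm{Tr}[E_i\sigma_0]$, put $\ell_i=\ell_{\sigma_0}(E_i)$, and set

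$$\Lambda=\delta^2\sum_i\ell_i,\qquad J=\delta^2\sum_iy_iy_i^{\mathsf T},\qquad Z=\delta\sum_iy_i .$$

These depend only on $x$. We have $\|y_i\|\le C$, and $\|y_i\|^2\le C\ell_i$ by (5). In particular, $\mathrm{tr}J\le C\Lambda$.

Since $(1-o(1))\rho\le\sigma_Y\le(1+o(1))\rho$, we have $\ell_{\sigma_Y}(E)=(1+o(1))\ell_\rho(E)$ uniformly in $E$ and $Y$. The error in Lemma 2 is $O(\delta\log n/\sqrt n)=o(\delta^2)$. Thus the left side of (6) equals $\lim\mathbf E[\Lambda+R_x(Y)^2]$, where

$$R_x(Y)=\delta^{-2}\Big(\hat f(x)-q(\sigma_Y)-\frac1n\sum_iw_{\sigma_Y}(E_i)\Big).$$

Outcomes with $\Lambda>\Gamma_f(\rho)$ already contribute the required amount. We next consider outcomes with $\Lambda\le\Gamma_f(\rho)$ and $\|Z\|\le T$, for a fixed $T$. The $o(1)$ terms below are uniform over these outcomes and over $\|Y\|\le\log n$.

*3) The residual is quadratic.* From the definition of $w$,

$$w_{\sigma_Y}(E_i)-w_{\sigma_0}(E_i)=\frac{\delta\langle a_i,Y\rangle}{1+\delta\langle y_i,Y\rangle},\qquad\langle a_i,Y\rangle=\frac{\mathrm{Re}\,\mathrm{Tr}[E_i(K-w_{\sigma_0}(E_i))Y]}{\mathrm{Tr}[E_i\sigma_0]}.$$

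By (2), $\|a_i\|^2\le C\ell_i$. The nonlinear parts of these terms therefore contribute at most $Cn^{-1}\sum_i\ell_i\|Y\|^2=C\delta\Lambda\|Y\|^2$ to $R_x$. Taylor expansion of $q$ now gives

$$R_x(Y)=(\text{an affine function of }Y)-\tfrac12H_{\mathcal Y}[Y,Y]+o(1).$$

*4) The posterior is Gaussian.* On $\|Y\|\le\log n$, the density of $Y$ given $x$ is proportional to

$$e^{-\varepsilon\|Y\|^2/2}\prod_i(1+\delta\langle y_i,Y\rangle)=\exp\Big(\langle Z,Y\rangle-\tfrac12(J+\varepsilon)[Y,Y]+O(\delta\Lambda\log^3n)\Big).$$

The pair $(Z,J)$ lies in a fixed compact set. Hence the posterior moments up to order four are within $o(1)$ of those of a Gaussian with bounded mean and covariance $(J+\varepsilon)^{-1}$.

Under a Gaussian with covariance $\Sigma$, the squared $L^2$ distance from $\frac12H[Y,Y]$ to the affine functions is $\frac12\mathrm{tr}[(H\Sigma)^2]$. This distance depends continuously on the first four moments while the covariance stays nondegenerate. Consequently,

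$$\mathbf E[R_x(Y)^2\mid x]\ge\tfrac12\mathrm{tr}\big[(H_{\mathcal Y}(J+\varepsilon)^{-1})^2\big]-o(1).$$

The family $\mathsf F=\{\delta^2\,\mathrm{Tr}[E_i\rho]\,\mathrm{Tr}[E_i\sigma_0]^{-2}E_i\}_{i\le n}$ has $J_{\mathsf F}=J$ and $L_{\mathsf F}=\Lambda+o(1)$. Lemma 3, applied to $\mathsf F\cup\varepsilon\mathsf F_0$, and monotonicity give

$$\Lambda+\mathbf E[R_x(Y)^2\mid x]\ge\Gamma_f(\rho)-C_0\varepsilon-o(1).$$

*5) The remaining outcomes.* Let $Z_Y=\delta\sum_iy_i/(1+\delta\langle y_i,Y\rangle)$. Given $Y$, its summands are centred and uncorrelated by (3). Hence $\mathbf E\|Z_Y\|^2\le C\,\mathbf E\Lambda\le C$. Also $\|Z-Z_Y\|\le C\Lambda\|Y\|$. The event $\{\Lambda\le\Gamma_f(\rho),\ \|Z\|>T\}$ therefore has probability at most $C/T^2$. Letting $n\to\infty$ and then $T\to\infty$ proves (6). ∎

### C. An Exactly Unbiased Optimal Protocol

**Proposition 2.** *Let $Q\subset\mathcal D^\circ$ be compact, and let $\mathcal L$ be a finite list of pairs $(\mathsf M,\alpha)$. For large $n$ there is a three-round single-copy estimator, unbiased at every state, such that $n^{4/3}\Delta\to\min_{\mathcal L}\Phi_{\mathsf M,\alpha}$ uniformly on $Q$.*

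*Proof.* *Round 1.* Perform linear-inversion tomography on $\lceil\sqrt n\rceil$ copies, and let $\rho_0$ be a point of $Q$ nearest to the result. For $\rho\in Q$, $\mathbb E\|\rho_0-\rho\|=O(n^{-1/4})$. Choose the pair $(\mathsf M,\alpha)\in\mathcal L$ minimizing $\Phi_{\mathsf M,\alpha}(\rho_0)$. We condition on this round, and put $n'=n-\lceil\sqrt n\rceil$.

*Round 2.* Measure $\mathsf M=\{E_j\}$ on $m=\lceil\alpha n^{2/3}\rceil$ copies. Let $s_j\in\mathcal T$ represent the score $X\mapsto\mathrm{Tr}[E_jX]/\mathrm{Tr}[E_j\rho_0]$. With base point $\rho_0$, assign to outcome $j$ the values

$$\xi_j=\rho_0+I_{\mathsf M}^{-1}s_j,\qquad w_j=w_{\rho_0}(E_j).$$

Probabilities are affine in the state, so $\mathbb E_\rho\xi_j=\rho$ for every $\rho$. Let $\hat\rho$ and $\bar w$ be the two sample means. Put $X=\hat\rho-\rho$ and $W=\sum_jw_jE_j$.

The quantity $f(\rho)-\mathrm{Tr}[K_{\hat\rho}\rho]$ is a polynomial of total degree at most $k$ in $(\rho,X)$, and it equals $\frac12H_\rho[X,X]+O(\|X\|^3)$. For $2\le j\le k$, the $j$th moments of $X$ are polynomials in $\rho$ of degree at most $j$, with coefficients $O(1/m)$. Hence

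$$g(\rho)=f(\rho)-\mathbb E_\rho\mathrm{Tr}[K_{\hat\rho}\rho]$$

is a polynomial of degree at most $k$ with coefficients $O(1/m)$. Let $\hat g$ be its classical U-statistic, as in [15]: average the symmetric $k$-affine form of $g$ over all $k$-tuples of distinct observations $\xi$. Then $\mathbb E_\rho\hat g=g(\rho)$ and $\mathrm{Var}\,\hat g=O(m^{-3})$.

*Round 3.* On each of the remaining $n'-m$ copies, measure

$$A=K_{\hat\rho}+\frac m{n'-m}(K_{\hat\rho}-W).$$

With $\bar a$ the mean outcome, report

$$\hat f=\frac{m\bar w+(n'-m)\bar a}{n'}+\hat g .$$

Given Round 2, its mean is

$$\mathrm{Tr}[K_{\hat\rho}\rho]+\hat g+\frac m{n'}\big(\bar w-\mathrm{Tr}[W\rho]\big). \tag{7}$$

The expectation of (7) is $f(\rho)$, so $\hat f$ is unbiased at every state.

To compute the variance, suppose first that $\rho=\rho_0$, and write $L=L_{\mathsf M}$. Then $\xi_j$ has covariance $I_{\mathsf M}^{-1}$, and (4) gives $\mathrm{Var}\,w_j=\mathrm{Tr}[v_\rho W]=V-L$. Since $\mathbb EX=0$,

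$$\mathbb E\,\mathrm{Var}_\rho(A)=V+\frac{2mL}{n'-m}+O(n^{-2/3}).$$

The expected conditional variance of $\hat f$ is therefore $((n'-m)V+2mL)/n'^2+O(n^{-5/3})$.

Up to a constant and a term of $L^2$ norm $O(m^{-3/2})$, expression (7) equals $\frac m{n'}\bar w-\frac12H_\rho[X,X]$. The covariance of $\bar w$ and $H_\rho[X,X]$ is $O(m^{-2})$. Hence the variance of (7) is

$$\frac{m(V-L)}{n'^2}+\frac{\mathrm{tr}[(H_\rho I_{\mathsf M}^{-1})^2]}{2m^2}+O(n^{-5/3}).$$

The two contributions add up to $V/n+\Phi_{\mathsf M,\alpha}(\rho_0)n^{-4/3}+O(n^{-3/2})$.

For general $\rho\in Q$, the same calculation has leading term $V(\rho)/n$, and the coefficient of $n^{-4/3}$ changes by $O(\|\rho-\rho_0\|)$. Averaging over Round 1 completes the proof. ∎

*Proof of Theorem 1.* The lower bound follows from Proposition 1 and Lemma 1. For the upper bound, $\Gamma_f$ is an infimum of continuous functions, and hence the infimum of countably many of them. Apply Proposition 2 on $\operatorname{supp}\pi$ to increasing finite lists. Monotone convergence and a diagonal choice give the required sequence. ∎

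**Remark 1 (Comparison with [6] and [10]).** The two-step protocol of [6] spends $m$ copies on tomography, and its error expansion contains corrections of orders $m/n^2$ and $1/m^2$. Balancing them gives $n^{-4/3}$. Theorem 1 shows that neither further adaptivity nor a general separable measurement improves this exponent when $\Gamma_f>0$, and it supplies the optimal constant. An unbiased two-stage estimator of purity, analysed for its sample complexity, appears in [10].

### D. When the Cost Is Positive

**Proposition 3.** *We have $\Gamma_f(\rho)>0$ if and only if $H_{\mathcal Y}\ne0$. If $f$ is nonconstant and the unital algebra generated by all its gradients has trivial centre, then $\Gamma_f>0$ outside a proper algebraic subset of states.*

*Proof.* See Appendix A. ∎

If instead all gradients commute, then $f$ depends only on the diagonal of $\rho$ in one fixed basis. In that case $U_n$ can itself be measured copy by copy. For a qubit these are the only two possibilities, so $\mathcal R_{n,1}$ is either $O(n^{-2})$ or of exact order $n^{-4/3}$.

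### E. Application: Purity and Other Unitarily Invariant Functionals

**Corollary 1 (Closed Form).** *Let $f$ be unitarily invariant. Let $p_a$ and $\lambda_a$ be the eigenvalues of $\rho$ and $K_\rho$ in a common eigenbasis. Then*

$$\Gamma_f(\rho)=3\sum_{a<b:\ p_a\ne p_b}\left(\frac{p_ap_b\,|\lambda_a-\lambda_b|^3}{2\,|p_a-p_b|}\right)^{2/3}.$$

*For $f=\mathrm{Tr}\rho^2$, this equals $3\sum_{a<b}\big(4p_ap_b(p_a-p_b)^2\big)^{2/3}$.*

*Proof.* Invariance gives $K_{U\rho U^\dagger}=UK_\rho U^\dagger$, so $K_\rho$ is a function of $\rho$. An orthonormal basis of $\mathcal Y$ consists of $(|a\rangle\langle b|+|b\rangle\langle a|)/\sqrt2$ and $i(|a\rangle\langle b|-|b\rangle\langle a|)/\sqrt2$, for $a<b$ with $\lambda_a\ne\lambda_b$. Differentiating the invariance relation shows that $H_{\mathcal Y}$ is diagonal in this basis, with entries $h_{ab}=(\lambda_a-\lambda_b)/(p_a-p_b)$.

Let $G$ be diagonal in the same basis, with entries $g_{ab}=\frac12p_ap_b(\lambda_a-\lambda_b)^2$. If $\mathrm{Tr}[E\rho]=1$, then

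$$\ell_\rho(E)=\sum_{a<b}2g_{ab}E_{aa}E_{bb}\ge\sum_{a<b}2g_{ab}|E_{ab}|^2 .$$

Hence $L_{\mathsf F}\ge\mathrm{tr}[GJ_{\mathsf F}]$, with equality for families of rank-one matrices. This is a trade-off of the Gill–Massar type [4]. Writing $J=J_{\mathsf F}$, Hölder's inequality for Schatten quasi-norms gives

$$\|G^{1/2}H_{\mathcal Y}G^{1/2}\|_{2/3}\le\|G^{1/2}J^{1/2}\|_2^2\,\|J^{-1/2}H_{\mathcal Y}J^{-1/2}\|_2\le L_{\mathsf F}\,\mathrm{tr}[(H_{\mathcal Y}J^{-1})^2]^{1/2}.$$

Lemma 3 and the inequality $L+B/2\ge\frac32(L^2B)^{1/3}$ now yield $\Gamma_f\ge3\sum_{a<b}|g_{ab}h_{ab}|^{2/3}$.

Conversely, multiples of the projections onto $|a\rangle+|b\rangle$ and $|a\rangle+i|b\rangle$ realize every positive diagonal $J$, with $L_{\mathsf F}=\mathrm{tr}[GJ]$. Optimizing each diagonal entry gives equality. ∎

## IV. Joint Measurements on Blocks of $t$ Copies

### A. The Two Laws

**Theorem 2 (Optimal Dependence on the Block Size).** *In each case below there are constants $c,C,N_0$ such that $c\,r_{n,t}\le\mathcal R_{n,t}\le C\,r_{n,t}$ for all $t\ge1$ and all $N=n/t\ge N_0$.*

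1. *If the polynomial $\rho\mapsto H_\rho\big[i[K_\rho,\rho],\,i[K_\rho,\rho]\big]$ is not identically zero, then*
$$r_{n,t}=\min\Big\{\frac1{n^{4/3}},\ \frac1{nt}\Big\}.$$
2. *If $f$ is nonconstant and unitarily invariant, and all states in $\operatorname{supp}\pi$ have simple spectrum, then*
$$r_{n,t}=\frac1{(t\kappa)^{2/3}\,n^{4/3}},\qquad\kappa=\min\{t,\log N\}.$$

The identity $[K_\rho,\rho]\equiv0$ is equivalent to unitary invariance. Hence every functional with a positive definite Hessian falls into one of the two cases. This applies to the squared Hilbert–Schmidt distance and to the maximal, sandwiched and Bures $\chi^2$-divergences considered in [1]. Each has its unique minimum at the reference state, so each falls under case 1 unless that state is maximally mixed.

### B. A Three-Point Inequality

**Lemma 4.** *Let $\rho$ and $Y$ range over compact subsets of $\mathcal D^\circ$ and $\mathcal T$, subject to $|H_\rho[Y,Y]|\ge h>0$. There are constants $c_0,c,C>0$, depending only on these data, with the following property. Consider a $t$-separable estimator whose outcome has Fisher information $\mathcal I$ at $\rho$ in the direction $Y$. If $s>0$ and $\max\{s,\ nts^4,\ s^2\mathcal I\}\le c_0$, then*

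$$\mathcal E(\rho-sY)+\mathcal E(\rho)+\mathcal E(\rho+sY)\ge cs^4-Cs^2/n .$$

*Proof.* Expectations are taken at $\rho$. Put $\omega=\rho^{\otimes t}$ and $\ell_i=\ell_\rho(E_i)$, and define the random states

$$\langle Z\rangle_i=\frac{\mathrm{Tr}[E_i\,\omega^{1/2}Z\omega^{1/2}]}{\mathrm{Tr}[E_i\omega]}.$$

By (3) and Jensen's inequality, for Hermitian $Z$ and convex $\varphi$,

$$\mathbb E\,\varphi(\langle Z\rangle_i)\le\mathrm{Tr}[\omega\,\varphi(Z)]. \tag{8}$$

Let $B=\rho^{-1/2}Y\rho^{-1/2}$ and $Z_u=(\mathbb I+uB)^{\otimes t}-\mathbb I$. Then $(\rho+uY)^{\otimes t}=\omega+\omega^{1/2}Z_u\omega^{1/2}$. In the state $\omega$, the commuting observables $B^{(j)}$ are independent, bounded and centred. Taking $c_0\le1$ ensures $ts^2\le1$, and then, for $u=\pm s$,

$$\mathrm{Tr}[\omega Z_u^4]+\mathrm{Tr}[\omega(Z_u-uB^{[t]})^2]\le Ct^2s^4. \tag{9}$$

Indeed, the second term equals $\sum_{j\ge2}\binom tj(s^2\mathrm{Tr}[\rho B^2])^j$. The first is the fourth difference, over $j=0,\dots,4$, of

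$$\mathrm{Tr}[\rho(\mathbb I+uB)^j]^t=1+t\big(\mathrm{Tr}[\rho(\mathbb I+uB)^j]-1\big)+O(t^2s^4),$$

and so equals $ts^4\mathrm{Tr}[\rho B^4]+O(t^2s^4)$.

*1) The three distributions overlap.* The likelihood ratio of $\rho+uY$ to $\rho$ is $\prod_i(1+\langle Z_u\rangle_i)$. By (3), $\mathcal I=\sum_i\mathbb E\langle B^{[t]}\rangle_i^2$. By (3), (8) and (9),

$$\mathbb E\Big(\sum_i\langle Z_u\rangle_i\Big)^2=\mathbb E\sum_i\langle Z_u\rangle_i^2\le2s^2\mathcal I+Cnts^4\le Cc_0 .$$

Let $\Omega$ be the event that $|\sum_i\langle Z_u\rangle_i|\le\frac14$ and $\sum_i\langle Z_u\rangle_i^2\le\frac1{16}$ for both $u=\pm s$. For small $c_0$, it has probability at least $\frac12$. On $\Omega$, both likelihood ratios are at least $e^{-5/16}>\frac12$.

Let $\varepsilon^2=\max_{u\in\{0,\pm s\}}\mathcal F(\rho+uY)$, and put

$$R_u=\hat f-q(\rho+uY)-\frac1n\sum_iw_{\rho+uY}(E_i).$$

It follows that $\mathbb E[R_u^2\mathbf 1_\Omega]\le2\varepsilon^2$ for $u\in\{0,\pm s\}$. Also $\mathbb E\sum_i\ell_i\le n^2\varepsilon^2$.

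*2) The weak values are almost affine in $u$.* We have

$$w_{\rho+uY}(E_i)-w_\rho(E_i)=\frac{\nu_i(Z_u)}{1+\langle Z_u\rangle_i},\qquad\nu_i(Z)=\frac{\mathrm{Re}\,\mathrm{Tr}[E_i(K^{[t]}-w_\rho(E_i))\omega^{1/2}Z\omega^{1/2}]}{\mathrm{Tr}[E_i\omega]}.$$

The map $\nu_i$ is linear, and $\nu_i(Z)^2\le\ell_i\langle Z^2\rangle_i$ by (2). On $\Omega$, the second difference of the $i$th weak value is therefore at most

$$\ell_i^{1/2}\Big(\langle(Z_s+Z_{-s})^2\rangle_i^{1/2}+2\langle Z_s^2\rangle_i+2\langle Z_{-s}^2\rangle_i\Big)$$

in absolute value. By Cauchy–Schwarz, (8) and (9), the expected sum of these bounds is at most $n\varepsilon\,(CNt^2s^4)^{1/2}\le Cn\varepsilon$.

*3) Conclusion.* The estimate $\hat f$ cancels in $R_s+R_{-s}-2R_0$. Taking expected absolute values on $\Omega$ gives

$$|q(\rho+sY)+q(\rho-sY)-2q(\rho)|\le C\varepsilon .$$

For small $s$, the left side is at least $hs^2/2$. Hence $\varepsilon^2\ge cs^4$, and Lemma 2 completes the proof. ∎

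### C. Proof of Theorem 2

*Lower bounds.* We choose a closed ball inside $\{\pi>0\}$ and a smooth field $Y_\rho$ on it, such that $|H_\rho[Y_\rho,Y_\rho]|\ge h>0$ and

$$\mathcal I\le C\big(\chi n^2\mathcal E(\rho)+t\big), \tag{10}$$

where $\chi=1$ in case 1 and $\chi=t\kappa$ in case 2. Let $\dot\omega$ be the derivative of $\rho^{\otimes t}$ along $Y_\rho$, and put $y_i=\mathrm{Tr}[E_i\dot\omega]/\mathrm{Tr}[E_i\omega]$. Recall that $\mathcal I=\sum_i\mathbb Ey_i^2$, and that $\mathbb E\sum_i\ell_i\le n^2\mathcal E(\rho)$ by Lemma 2.

In case 1, take $Y_\rho=i[K_\rho,\rho]$ on a ball where the given polynomial does not vanish. Then $\dot\omega=i[K^{[t]},\omega]$, and (2) gives $y_i^2\le4\ell_i$. This proves (10).

In case 2, take a ball with a smooth eigenbasis in which some $\lambda_a\ne\lambda_b$, and let $Y_\rho=|a\rangle\langle b|+|b\rangle\langle a|$. As in Corollary 1, $H_\rho[Y_\rho,Y_\rho]=2h_{ab}\ne0$. Write $Y_\rho=i[K,X]$ with $X\in\mathcal T$ bounded, and put $S=(\rho^{-1/2}X\rho^{-1/2})^{[t]}$. Because $[K,\rho]=0$, we have $\dot\omega=i[K^{[t]},\omega^{1/2}S\omega^{1/2}]$. Thus (2) gives

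$$y_i^2\le4\ell_i\langle S^2\rangle_i .$$

Always $\langle S^2\rangle_i\le Ct^2$. Hoeffding's inequality and (8) also give $\mathbb E\exp(c\langle S^2\rangle_i/t)\le2$ and $\mathbb Ey_i^4\le Ct^2$. For a large constant $C_1$, the event $\langle S^2\rangle_i>C_1t\kappa$ is therefore empty if $\kappa=t$, and has probability at most $2N^{-2}$ otherwise. Splitting on this event gives $\mathbb Ey_i^2\le4C_1t\kappa\,\mathbb E\ell_i+Ct/N$. Summing over $i$ proves (10).

In both cases $r=r_{n,t}$ satisfies $r\le(\chi n^2)^{-2/3}$ and $r\le1/(nt)$. Moreover, $n^2r\to\infty$ as $N\to\infty$, uniformly in $t$. Put $s^4=c_0r$. Then $nts^4\le c_0$ and $ts^2\le N^{-1/2}$.

Let $N$ be large. If $s^2\mathcal I>c_0$, then (10) gives $\mathcal E(\rho)\ge c/(\chi n^2s^2)\ge cr$. Otherwise Lemma 4 applies, and its term $Cs^2/n$ is negligible. In either event,

$$\mathcal E(\rho-sY_\rho)+\mathcal E(\rho)+\mathcal E(\rho+sY_\rho)\ge cr$$

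throughout the ball. For small $s$, the maps $\rho\mapsto\rho\pm sY_\rho$ are injective, have Jacobians close to one, and take values where $\pi\ge c$. Integrating gives $\int\pi\mathcal E\ge cr$. Since $n^2r$ is large, Lemma 1 gives $\int\pi\Delta\ge cr$.

*Upper bounds.* Theorem 1 gives $O(n^{-4/3})$ for every $t$. For $t>k$, measure $U_t$ on each block and average the outcomes. By (1), the variance is $V/n+O(1/(nt))$. These two protocols prove case 1. The protocol for case 2 is given in Appendix B. ∎

## V. Conclusion

Without joint measurements, the cost of universality rises from $O(n^{-2})$ to $\Gamma_fn^{-4/3}$, and requiring exact unbiasedness adds nothing at this order. The benefit of larger blocks depends on whether the state commutes with the gradient.

Our results concern fixed dimension and full-rank states, and Theorem 2 determines orders but not constants. For $d\ge3$ there are also functionals with noncommuting gradients and $\Gamma_f\equiv0$. An example is $\mathrm{Tr}[\rho A_0]+\mathrm{Tr}[\rho P]\,\mathrm{Tr}[\rho A_1]$, where $A_0$ and $A_1$ commute with a nontrivial projection $P$ but not with each other. For these, Theorem 1 gives $o(n^{-4/3})$, and we leave the exact order open.

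## Appendix A. Proof of Proposition 3

If $H_{\mathcal Y}=0$, scaling $\mathsf F$ to zero in Lemma 3 gives $\Gamma_f=0$. Otherwise, (5) gives $J_{\mathsf F}\le C_\rho L_{\mathsf F}\,\mathbb I$. The expression in Lemma 3 is then at least $L_{\mathsf F}+c_\rho L_{\mathsf F}^{-2}$, which is bounded away from zero.

The condition $H_{\mathcal Y}=0$ says that $H_\rho\big[i[K_\rho,B],i[K_\rho,B]\big]=0$ for all Hermitian $B$. This is a system of polynomial equations in $\rho$. Suppose that it holds identically and that $f$ is nonconstant. We construct a nontrivial central projection.

Near a point where $K_\rho$ has the largest possible number of distinct eigenvalues, there is a ball $O$ on which the spectral decomposition $K_\rho=\sum_a\lambda_a(\rho)P_a(\rho)$ is smooth. Let $\mathcal C_\rho$ be the real span of the $P_a(\rho)$, and let $\mathcal Z_\rho\subset\mathcal T$ be its orthogonal complement among Hermitian matrices. Then $\mathcal Z_\rho=\mathcal Y\oplus\mathcal B$, where $\mathcal B$ consists of the block-diagonal matrices with traceless blocks.

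For $X\in\mathcal T$, the derivative $K'[X]=\sum_a(\lambda_a'[X]P_a+\lambda_aP_a'[X])$ lies in $\mathcal C_\rho\oplus\mathcal Y$. Since $H_\rho[X,X']=\mathrm{Tr}[K'[X]X']$, the space $\mathcal B$ lies in the kernel of $H_\rho$. Together with $H_{\mathcal Y}=0$, this shows that $K'[X]$ has no $\mathcal Y$-component when $X\in\mathcal Z_\rho$. First-order perturbation theory then gives

$$P_a'(\rho)[X]=0\qquad(\rho\in O,\ X\in\mathcal Z_\rho).$$

Fix such $\rho$ and $X$, and let $\Pi(s)=(P_a(\rho+sX))_a$. The distance from $X$ to $\mathcal Z_{\rho+sX}$ is at most $C\|\Pi(s)-\Pi(0)\|$. Hence $\|\Pi'(s)\|\le C\|\Pi(s)-\Pi(0)\|$, and Grönwall's inequality shows that $\Pi$ is constant near $s=0$. It follows that $\frac d{ds}f(\rho+sX)=0$ there. As $f$ is a polynomial, it is constant on the whole affine space $\rho+\mathcal Z_\rho$.

Now fix $\rho\in O$. For almost every $\sigma\in O$ we have $f(\sigma)\ne f(\rho)$, so $\rho+\mathcal Z_\rho$ and $\sigma+\mathcal Z_\sigma$ are disjoint. Thus $\mathcal Z_\rho+\mathcal Z_\sigma\ne\mathcal T$. The algebra $\mathcal C_\rho\cap\mathcal C_\sigma$ therefore contains a nonscalar element, and hence a nontrivial projection.

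Since $\mathcal C_\rho$ contains only finitely many projections, one nontrivial projection $P\in\mathcal C_\rho$ commutes with $K_\sigma$ for a set of $\sigma$ of positive measure. The polynomial identity $[P,K_\sigma]=0$ then holds for all $\sigma$. Finally, $P$ is a polynomial in $K_\rho$, so it lies in the centre of the algebra generated by the gradients. ∎

## Appendix B. The Protocol for Case 2 of Theorem 2

For bounded $t$, Theorem 1 suffices, so let both $t$ and $N$ exceed a large constant. Put $Q=\operatorname{supp}\pi$ and $m=\lceil(N/\kappa)^{2/3}\rceil$. Then

$$r_{n,t}\asymp m/n^2\asymp(mt\kappa)^{-2}.$$

By Lemma 1, it is enough to obtain $n^2\mathcal E(\rho)\le Cm$ for all $\rho\in Q$.

We split the blocks into a bounded number of groups. On each block of a group we measure the same observable $A$, chosen from earlier outcomes, jointly with a POVM that commutes with it. The estimate $\hat f$ is the sum of all the outcomes of these observables, divided by $n$. Define the *cost* of a group of $N'$ blocks as $\mathbb E[N'e+N'^2\beta^2]$, where

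$$e=\mathrm{Tr}[\rho^{\otimes t}(A-K_\rho^{[t]})^2],\qquad\beta=\mathrm{Tr}[\rho^{\otimes t}(A-K_\rho^{[t]})].$$

By the triangle inequality, $n\,\mathcal E(\rho)^{1/2}$ is at most the sum of the square roots of the costs. We show that every cost is $O(m)$.

*1) A pilot estimate.* On $m$ blocks take $A=tU_t$. Then $\beta=0$, and $e=O(1)$ by (1) and Lemma 1.

By uniqueness, $U_t$ commutes with the $t$th tensor power of every unitary. By Schur–Weyl duality, it commutes with every permutation-invariant operator. We can therefore measure it jointly with the outcome *counts* of a fixed informationally complete POVM applied to the $t$ copies.

Apply linear inversion to these $mt$ observations, and let $\rho_1$ be a nearest point of $Q$. Put

$$X=\rho-\rho_1,\qquad\vartheta=t\|X\|^2,\qquad\Xi=1+m\vartheta .$$

Each moment of $\Xi$ is bounded by a constant.

From now on, condition on $\rho_1$ and work in its eigenbasis, with eigenvalues $p_1>\dots>p_d$. Let $\omega=\rho_1^{\otimes t}$ and $\dot\omega=(X\rho_1^{-1})^{[t]}\omega$. The term of degree $j$ in $X$ in $(\rho_1+X)^{\otimes t}$, multiplied by $\omega^{-1/2}$, has squared Hilbert–Schmidt norm $\binom tj\mathrm{Tr}[X\rho_1^{-1}X]^j$. Hence the trace norms satisfy

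$$\|\dot\omega\|_1\le C\sqrt\vartheta,\qquad\|\rho^{\otimes t}-\omega-\dot\omega\|_1\le C\vartheta. \tag{11}$$

For $\vartheta\le1$ the second bound follows by summing over $j\ge2$, and for $\vartheta>1$ it follows from the first.

*2) Diagonal entries.* On $\lceil\kappa m\rceil$ blocks, measure every copy in the eigenbasis of $\rho_1$, and take $A=K_{\rho_1}^{[t]}$. Since $\mathrm{Tr}[\rho K_{\rho_1}]-f(\rho)=O(\|X\|^2)$,

$$|\beta|\le C\vartheta,\qquad e\le C(\vartheta+\vartheta^2). \tag{12}$$

The cost is $O(\kappa^2)=O(m)$. The frequencies estimate the diagonal entries of $\rho$, with errors whose fourth moments are $O((mt\kappa)^{-2})$.

*3) Off-diagonal entries.* This step uses a spin analogue of the enhanced displacement sensitivity of number states [16].

Fix $a<b$, and consider the $\mathfrak{su}(2)$ generated by $J_+=(|a\rangle\langle b|)^{[t]}$ and its adjoint. Decompose $\mathcal H^{\otimes t}$ into spin multiplets whose standard basis vectors have definite occupation numbers $n_1,\dots,n_d$. In a multiplet of spin $j$, let $\psi_l$ be the vector $l$ steps below the highest weight. Then

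$$J_+\psi_{l+1}=\sqrt{(l+1)(2j-l)}\,\psi_l .$$

Both $\omega$ and $K_{\rho_1}^{[t]}$ are diagonal in this basis. Within a multiplet, the eigenvalue $\omega_l$ of $\omega$ is proportional to $(p_b/p_a)^l$.

Let $c_2$ be half the smallest spectral gap on $Q$, and call a multiplet *long* if $2j\ge c_2t$. Since $2j\ge n_a-n_b$, long multiplets have total $\omega$-probability at least $\frac12$. Fix $l=\lfloor c_1\kappa\rfloor$, with $c_1>0$ so small that

$$l+1\le c_2t/2,\qquad\eta:=(p_b/p_a)^l\ge m^{-1/4}.$$

This is possible because $\kappa\le t$ and $\kappa\le\log N\le2\log m$. Define

$$\zeta=\sum_{\text{long multiplets}}\big(|\psi_l\rangle\langle\psi_{l+1}|+|\psi_{l+1}\rangle\langle\psi_l|\big).$$

Its eigenvalues are $0$ and $\pm1$. Moreover, $\mathrm{Tr}[\omega\zeta]=0$ and $\mathrm{Tr}[\omega\zeta^2]\asymp\eta$. Only the $(a,b)$ and $(b,a)$ entries of $X$ connect the occupation numbers of $\psi_l$ and $\psi_{l+1}$. Therefore

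$$\mathrm{Tr}[\dot\omega\zeta]=\mu\,\mathrm{Re}X_{ab},\qquad\mu=\frac2{p_a}\sum_{\text{long}}\omega_l\sqrt{(l+1)(2j-l)}\asymp\eta\sqrt{t\kappa}. \tag{13}$$

Obtain $A$ from $K_{\rho_1}^{[t]}$ by replacing its two eigenvalues on each selected pair $(\psi_l,\psi_{l+1})$ by their $\omega$-weighted mean. Then $A$ commutes with $\zeta$. Measure both on $N'=\lceil m/\eta\rceil$ blocks.

To bound the cost, put $D=A-K_{\rho_1}^{[t]}$. We have $D^2\le C\zeta^2$, and $D$ has $\omega$-weighted mean zero on each pair. The two diagonal entries of $(X\rho_1^{-1})^{[t]}$ on a pair differ by $O(\|X\|)$, so $|\mathrm{Tr}[\dot\omega D]|\le C\eta\|X\|$. Using (11), (12) and $\eta\ge m^{-1/4}$, we obtain

$$\mathrm{Tr}[\rho^{\otimes t}\zeta^2]\le C\eta\,\Xi,\qquad e\le C\eta\,\Xi^2,\qquad|\beta|\le C\eta\,\Xi/\sqrt m .$$

The cost is therefore at most $Cm\,\mathbb E\Xi^2=O(m)$.

Estimate $\mathrm{Re}X_{ab}$ by $\bar\zeta/\mu$, where $\bar\zeta$ is the mean outcome of $\zeta$. By (11) and (13), the conditional bias is at most $C\vartheta/\mu\le C\Xi(mt\kappa)^{-1/2}$. The centred sum of the $N'$ outcomes has conditional fourth moment at most $C(m\Xi)^2$, and $N'\mu\asymp m\sqrt{t\kappa}$. The estimation error thus has fourth moment $O((mt\kappa)^{-2})$.

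Replacing the summands of $\zeta$ by $i|\psi_l\rangle\langle\psi_{l+1}|-i|\psi_{l+1}\rangle\langle\psi_l|$ estimates $\mathrm{Im}X_{ab}$ in the same way. We use two such groups for each pair $a<b$.

*4) The remaining blocks.* The preceding groups use $O(m^{5/4})=O(N^{5/6})$ blocks, which is fewer than $N$. Assemble the estimated entries into a matrix, and let $\rho_2$ be a nearest point of $Q$. Then

$$\mathbb E\|\rho_2-\rho\|^4\le C(mt\kappa)^{-2}\le Cm/n^2 .$$

On all remaining blocks take $A=K_{\rho_2}^{[t]}$. As in (12), the cost is at most

$$C\,\mathbb E\big[n\|\rho_2-\rho\|^2+n^2\|\rho_2-\rho\|^4\big]=O(m).$$

Hence $n^2\mathcal E(\rho)\le Cm$ on $Q$, as required. ∎
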